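# The Cost of One-Step Bayesian Global Optimization, Function by Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-step Bayesian (expected improvement) algorithm on a cube of $R^d$, stopped when the expected gain does not exceed the cost $c$ of an observation. The model is the Wiener process or a Matérn process of smoothness $\nu$. Observations are exact, and the objective is a fixed function in the Sobolev space of the model.

In the first part the parameters of the model stay in a compact set. We determine the number of observations within factors independent of $c$, and show that no look-ahead rule, not even the Bayes-optimal one, saves more than such a factor. This is proved for a class containing all analytic objectives; all objectives if $\nu<1$, or if $d=1$ and $\nu$ is not an integer; and all objectives with interior maximizers if $\nu<3$, $\nu\ne2$. For the others a factor $\log(1/c)$ is lost. For $\nu>2$, the worst error after $n$ observations, over a small neighbourhood of an objective with a unique nondegenerate interior maximizer, is $\exp(-\Theta(n^{2\nu/d}))$.

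In the second part $\sigma^2$ has a truncated conjugate prior. For the same class, this adds a term of order $\log(1/c)$ to the upper bound.

**Key words:** Bayesian analysis, expected improvement, stopping rule, look-ahead, rate of convergence.

## 1. Introduction

Let $f$ be a function on $X=[0,1]^d$ which is expensive to evaluate, and let

$$f^*=\max_{x\in X}f(x)$$

be the quantity sought. The one-step Bayesian algorithm [7, 10] models $f$ by a Gaussian process and observes it where the expected gain over the record is largest.

Locatelli [9] charged a cost $c$ for each observation and stopped as soon as the largest expected gain is at most $c$. For the Wiener model he proved that this takes $O(c^{-2})$ observations, and that a constant function attains this order. His paper leaves two questions. How many observations does a given nonconstant function take? And would looking several steps ahead repay its difficulty?

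Most later guarantees concern a whole class of functions. Vazquez and Bect [13] proved consistency on the reproducing kernel space of the model. For smoothness $\nu$, Bull [2] bounded the error on its balls by $n^{-\min(\nu,1)/d}$, up to logarithms. Vazquez and Petit [14] reached the minimax order $n^{-\nu/d}$. For the stopping rule, Xie et al. [15] showed that its Bayes loss is no larger than that of stopping at once. Exponential rates are known for other algorithms, such as the branch and bound method of [3].

The closest work on individual functions is by Liu [8]. It bounds the number of observations near a maximizer at which $f^*-f$ grows with an exponent in $[1,\nu)$. For exponents above one, it assumes that the maximizer belongs to the initial design.

Here both questions are answered function by function. With $g=f^*-f$, the stopping rule asks for an observation within a distance of order

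$$\rho(x)=\left(\frac{g(x)+c}{\sqrt{\log\big(e(g(x)+c)/c\big)}}\right)^{1/\nu} \tag{1}$$

of every $x$. For the functions listed in the abstract, the one-step algorithm meets this demand with at most a constant times the least possible number of points. For every other function of the space it loses at most a logarithm. The idea of comparing an algorithm with the best design for the given function comes from Lipschitz optimization [1, 6].

Section 2 treats parameters confined to a compact set. Section 3 treats the truncated prior on $\sigma^2$ proposed in [9]. The longer proofs are in the appendix.

## 2. The Number of Observations under the Stopping Rule

### 2.1. The algorithm

Distances, balls and diameters refer to the maximum norm. We write:

- $\mathcal H$ for the space of restrictions to $X$ of the Sobolev space $H^{\nu+d/2}(R^d)$, $\nu>0$, with the restriction norm $\|\cdot\|$;
- $x_1,\dots,x_n$ for the observed points, in order of observation;
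- $f_n^*=\max_{i\le n}f(x_i)$ for the record and $\Delta_n=f^*-f_n^*$ for the error;
- $u(x\mid S)=\sup\{\psi(x):\|\psi\|\le1,\ \psi=0\text{ on }S\}$ and $u_n(x)=u(x\mid x_1,\dots,x_n)$;
- $L=\log(e/c)$, where $0<c\le1$.

Throughout, $f\in\mathcal H$. Note that $u(x\mid S)$ is the distance, in the dual of $\mathcal H$, from the evaluation $\delta_x$ to the span of the evaluations at $S$.

The model is a Matérn process of smoothness $\nu$ with a flat prior on its constant mean. Its scale $\sigma$ and its length scales form a vector $\theta$ in a compact set $\Theta\subset(0,\infty)^{d+1}$. Given $\theta$ and $n\ge1$ observations, the value at $x$ is normal with mean $\mu_n(x;\theta)$ and standard deviation $v_n(x;\theta)$.

The letter $C$ denotes positive constants which may change from line to line. They may depend on $d$, $\nu$, $\Theta$, the size of the initial design, a bound on $\|f\|$ and the constants in the hypotheses. They never depend on $c$ or $n$. The sign $\asymp$ means equality within such factors.

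Of the model we use only

$$|f(x)-\mu_n(x;\theta)|\le Cu_n(x),\qquad v_n(x;\theta)\asymp u_n(x). \tag{2}$$

These are the standard kriging bounds. They hold because the reproducing kernel norms are uniformly equivalent to $\|\cdot\|$ (see [2]), and because factoring out constants gives an equivalent norm on functions vanishing at a point. The Wiener model satisfies (2) with $d=1$ and $\nu=1/2$.

A smooth bump of height one and radius $h\le1$ has norm at most $Ch^{-\nu}$. Hence

$$u(x\mid S)\ge C^{-1}\operatorname{dist}(x,S)^\nu. \tag{3}$$

With $Y$ standard normal, the expected gain is

$$T_n(x)=\int_\Theta E\big(\mu_n(x;\theta)+v_n(x;\theta)Y-f_n^*\big)^+\,\pi_n(d\theta).$$

Here $\pi_n$ is any probability measure on $\Theta$ determined by the data. The parameters may therefore be fixed, estimated or averaged. We put $E_n=\max_XT_n$.

The algorithm starts from $n_0\ge1$ distinct points. At iteration $n\ge n_0$:

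1. if $E_n\le c$, it stops;
2. otherwise it observes $f$ at a maximizer $x_{n+1}$ of $T_n$.

Ties are broken by any fixed rule. We denote by $N=N(c)$ the total number of observations.

### 2.2. What the rule requires and what the algorithm does

Put $\lambda(t)=t/\sqrt{\log(et/c)}$ for $t\ge c$, so that $\rho^\nu=\lambda(g+c)$. Differentiating $\log\lambda$ gives

$$\sqrt a\,\lambda(t)\le\lambda(at)\le a\lambda(t)\qquad(a\ge1). \tag{4}$$

A finite set $S\subset X$ is an *$A$-net* if $\operatorname{dist}(x,S)\le A\rho(x)$ for all $x\in X$. Let $P=P(c)$ be the least size of a $1$-net. It depends only on $g$, $\nu$ and $c$.

**LEMMA 1.** *Let the observed points be arbitrary, let $x$ be unobserved, and put $D=f_n^*-f(x)$ and $u=u_n(x)$. Then*

$$T_n(x)\ge-D-Cu,\qquad T_n(x)\ge C^{-1}u\,e^{-C(D^+/u)^2}, \tag{5}$$

$$T_n(x)\le(-D)^++Cu\,e^{-(D^+/u)^2/C}. \tag{6}$$

*Proof.* The function $E(m+sY)^+$ is at least $m$ and increases in both $m$ and $s$. Insert (2), and use $C^{-1}e^{-z^2}\le E(Y-z)^+\le e^{-z^2/2}$ for $z\ge0$. □

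The first assertion of the next lemma is essentially due to Bull [2].

**LEMMA 2.** *For arbitrary observed points, $\Delta_n\le CE_n$. There is a constant $A$ such that the observed points form an $A$-net whenever $E_n\le c$.*

*Proof.* If $\Delta_n>0$, apply (5) at a maximizer of $f$. It gives $u\le CE_n$ and $\Delta_n\le E_n+Cu$.

Now let $x$ be any unobserved point and put $\ell=\log(e(g(x)+c)/c)$. Suppose that $u_n(x)\ge a\rho(x)^\nu$, where $a^2\ge2C$. Since $D^+\le g(x)$, (5) gives

$$T_n(x)\ge C^{-1}a\rho(x)^\nu e^{-\ell/2}=\frac{ac\,e^{\ell/2-1}}{C\sqrt\ell}\ge\frac{ac}{eC}.$$

For large $a$ this exceeds $c$. So $E_n\le c$ implies $u_n\le C\rho^\nu$ on $X$, and (3) concludes the proof. □

In the opposite direction, call a sequence $y_1,\dots,y_k$ *$\varepsilon$-informative* if

$$u(y_i\mid y_1,\dots,y_{i-1})\ge\varepsilon\rho(y_i)^\nu\qquad(1\le i\le k).$$

Subsequences inherit this property.

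**LEMMA 3.** *There is a constant $\varepsilon>0$ with the following property. If $E_n>c$ for $n_0\le n<n_1$, then $x_1,\dots,x_{n_1}$ contains an $\varepsilon$-informative subsequence of length at least $(n_1-n_0-1)/4$.*

*Proof.* We measure the uncertainty at each chosen point one iteration early:

$$w_n=u_{n-1}(x_{n+1}),\qquad U_n=\max(w_{n-1},w_n).$$

Let $n_0<n<n_1$. At iteration $n-1$ the point $x_n$ was at least as good as $x_{n+1}$. By Lemma 1,

$$f(x_{n+1})-f_{n-1}^*-Cw_n\le T_{n-1}(x_{n+1})\le T_{n-1}(x_n)\le f_n^*-f_{n-1}^*+Cw_{n-1}.$$

Thus $f(x_{n+1})-f_n^*\le CU_n$, and (6) gives $E_n\le CU_n$. By Lemma 2,

$$c+\Delta_n\le CU_n. \tag{7}$$

Choose $m\in\{n-1,n\}$ with $w_m=U_n$, and put $D=f_m^*-f(x_{m+1})$. Then

$$g(x_{m+1})=\Delta_{m+1}+D^+\le\Delta_n+D^+.$$

If $D>0$, then (6) and $T_m(x_{m+1})>c$ give $D\le Cw_m\sqrt{\log(Cw_m/c)}$. Together with (7), this shows that

$$g(x_{m+1})+c\le U\sqrt{\log(eU/c)}\qquad\text{with }U=Cw_m\ge c.$$

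Applying $\lambda$ yields $\rho(x_{m+1})^\nu\le Cw_m$.

So at least one of any two consecutive indices satisfies this inequality. Among these indices keep those of the more frequent parity. If $m'<m$ are kept, then $x_{m'+1}$ is one of $x_1,\dots,x_{m-1}$. The corresponding points are therefore $\varepsilon$-informative. □

### 2.3. The main theorem

It remains to show that an informative sequence cannot be much longer than a net. To obtain a constant factor we ask that, in each small cube, the nearly optimal points either extend over some distance or contract quickly.

**DEFINITION.** The function $f$ is *regular* if there are $K\ge1$ and $0<p<\nu$ such that every closed dyadic cube $Q\subset X$, of side $h$, has at least one of the following properties.

- $Q$ is *flat*: every $x\in Q$ with $g(x)\le h^\nu$ lies in a connected subset of $\{g\le Kh^\nu\}$ of diameter at least $h/K$.
- $Q$ is *sharp*: for every $t\in(0,1]$, the set $Q\cap\{g\le th^\nu\}$ is covered by at most $K$ connected subsets of $\{g\le Kth^\nu\}$, each of diameter at most $Kht^{1/p}$.

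**LEMMA 4.** *A function $f\in\mathcal H$ is regular in each of these cases:*

*(a) $\nu<1$;*

*(b) $d=1$ and $\nu$ is not an integer;*

*(c) $\nu<3$, $\nu\ne2$, and $f$ has no global maximizer on the boundary of $X$;*

*(d) $f$ is real analytic in a neighbourhood of $X$;*

*(e) the set $X^*$ of global maximizers is finite and $g\asymp\operatorname{dist}(\cdot,X^*)^q$ for some $q>0$.*

*In cases (a) and (b), $K$ and $p$ can be chosen uniformly on balls of $\mathcal H$.*

*Proof.* See Appendix B.

Cases (a)–(c) allow infinitely many maxima, of any degeneracy. They include the usual values $\nu=1/2$, $3/2$ and $5/2$.

**LEMMA 5.** *Fix $\varepsilon,A>0$. If $k$ is the length of an $\varepsilon$-informative sequence and $S$ is an $A$-net, then $k\le CL|S|$. If $f$ is regular, then $k\le C|S|$.*

*Proof.* See Appendix A.

Call a strategy *admissible* if it places its observations in any way, but stops only when $E_n\le c$. The $k$-step look-ahead rule compares stopping with the best plan of at most $k$ further observations. It is admissible, because observing once and then stopping is one of those plans. For the same reason, a Bayes-optimal strategy for the loss $-f_n^*+nc$ is admissible.

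**THEOREM 1.** *For every $f\in\mathcal H$ and $0<c\le1$ the algorithm stops, and $\Delta_N\le Cc$. Suppose that an admissible strategy stops on the same $f$ after $n'$ observations, with error $\Delta'$. If $f$ is regular, then*

$$C^{-1}P\le N\le CP,\qquad N\le Cn',\qquad \Delta_N+cN\le C(\Delta'+cn').$$

*For arbitrary $f\in\mathcal H$ these inequalities hold with $CL$ in place of $C$.*

*Proof.* Let $f$ be regular. By Lemmas 3 and 5, $N\le C|S|$ for every $A$-net $S$. A smallest $1$-net gives $N\le CP$. By Lemma 2 the final design of an admissible strategy is an $A$-net, so $N\le Cn'$. The same lemma gives $\Delta_N\le Cc$, and the comparison of losses follows.

Now fix $a>0$. Choose points successively, each $y_i$ at distance more than $a\rho(y_i)$ from its predecessors, for as long as possible. By (3) the sequence is $\varepsilon$-informative for some constant $\varepsilon$. It therefore ends, in an $a$-net, after at most $C|S|$ steps. Thus

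$$\text{the least size of an $a$-net is $\asymp P$, for every fixed $a>0$.} \tag{8}$$

Since the final design of the algorithm is an $A$-net, $P\le CN$.

For arbitrary $f$, use the first bound of Lemma 5 in the same steps. □

The algorithm can also be compared with methods that are not Bayesian. Fix $\delta>0$. Say that a finite set $S$ *certifies* $f$ if every $\tilde f$ which agrees with $f$ on $S$ and satisfies $\|\tilde f-f\|\le\delta$ has $\max\tilde f\le\max_Sf+c$. Any deterministic method that guarantees error $c$ on the ball of radius $\|f\|+\delta$ produces such a set.

**THEOREM 2.** *For every $f\in\mathcal H$ and every $S$ that certifies $f$,*

$$N\le CL^{1+d/(2\nu)}|S|.$$

*Proof.* See Appendix A.

### 2.4. Explicit orders

**THEOREM 3.** *Let $f\in\mathcal H$.*

*(i) If $\nu<1$, or if $\nu<2$ and all global maximizers are interior, then*

$$N(c)\asymp\int_X\left(\frac{\sqrt{\log(e+g(x)/c)}}{g(x)+c}\right)^{d/\nu}dx.$$

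*(ii) Let $\nu$ be arbitrary, $X^*$ finite and $g\asymp\operatorname{dist}(\cdot,X^*)^q$. Then $N(c)$, and the error of the algorithm when it is never stopped, are as follows.*

| | order of $N(c)$ | upper bound for $\Delta_n$ |
|---|---|---|
| $q>\nu$ | $c^{-d(1/\nu-1/q)}$ | $Cn^{-\nu q/(d(q-\nu))}$ |
| $q=\nu$ | $L^{1+d/(2\nu)}$ | $C\exp(-n^{2\nu/(2\nu+d)}/C)$ |
| $q<\nu$ | $L^{d/(2\nu)}$ | $C\exp(-n^{2\nu/d}/C)$ |

*Proof.* See Appendix C.

A nondegenerate interior maximum has $q=2$. The Wiener model then takes on the order of $c^{-3/2}$ observations. By Theorem 1, look-ahead cannot reduce this order. A model with $\nu>2$ reduces it to a power of $\log(1/c)$, and the next result shows that the corresponding error bound is sharp.

**THEOREM 4.** *Let $\nu>2$. Let $f\in\mathcal H$ have a unique global maximizer, interior and with negative definite Hessian. For every sufficiently small $\delta>0$ there is $C$ such that, for all large $n$,*

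$$\exp(-Cn^{2\nu/d})\le\sup_{\|\tilde f-f\|\le\delta}\Delta_n(\tilde f)\le\exp(-n^{2\nu/d}/C).$$

*Proof.* Since $\mathcal H$ embeds in $C^2(X)$, all these $\tilde f$ satisfy the hypothesis of Theorem 3(ii) with $q=2$ and common constants. This gives the upper bound.

For the lower bound, run the algorithm on $f$. After $m$ observations some point is at distance at least $m^{-1/d}/C$ from all of them. By (3) and (5), $E_m\ge\exp(-Cm^{2\nu/d})$.

Functions in $\mathcal H$ are Lipschitz, so (6) gives $T_m(x)\le C\operatorname{dist}(x,\{x_1,\dots,x_m\})$. For large $n$, the first $n$ points are therefore at mutual distances at least $b=\exp(-Cn^{2\nu/d})$.

Let $z$ be the record point, which for large $n$ is close to the maximizer. Take a smooth $\psi$ supported in the open unit ball, with $\psi(0)=0$ and $\partial_1\psi(0)=1$. For a small constant $\delta'$, the two functions

$$f\pm\delta'b^\nu\psi((\cdot-z)/b)$$

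lie within $\delta$ of $f$ and give the same first $n$ observations. One of them has a derivative of size at least $\delta'b^{\nu-1}$ at $z$. Its second derivatives are bounded, so its maximum exceeds the record by at least $b^{2\nu-2}/C$. □

For $\nu=5/2$ this rate is faster than geometric when $d\le4$, and slower when $d\ge6$.

We can also say where the observations go. Ryzhov [11] obtained a law of this kind for finitely many noisy alternatives, and the same balance of scales appears in [8].

**OBSERVATION 1.** *Let $f\in\mathcal H$, and let $Q$ be a dyadic cube with $0<\max_Qg\le2\min_Qg$. For all sufficiently small $c$, the number of observations made in $Q$ is*

$$\asymp L^{d/(2\nu)}\int_Qg^{-d/\nu},$$

*with constants independent of $Q$.*

*Proof.* See Appendix C.

## 3. The Case of a Prior Distribution on $\sigma^2$

If estimates of $\sigma$ may tend to zero, the algorithm can be inconsistent [2, 9]. The remedy proposed in [9] is an inverse $\chi^2$ prior for $\sigma^2$, with two degrees of freedom, restricted to $\sigma\ge\sigma_0>0$. This prior has unbounded support, so Section 2 does not apply directly. We keep the length scales fixed and again stop when $E_n\le c$.

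The posterior density of $\sigma$ is proportional to

$$\sigma^{-a_n-1}e^{-s_n/(2\sigma^2)},\qquad\sigma\ge\sigma_0,$$

where $a_n\ge2$ and $a_n=n+O(1)$. The quantity $s_n-s_0$ is the squared seminorm of the minimal interpolant, so it is bounded for $f\in\mathcal H$. The density is therefore

$$\asymp a_n\sigma_0^{a_n}\sigma^{-a_n-1}. \tag{9}$$

**THEOREM 5.** *With this prior and a regular $f\in\mathcal H$, we have $\Delta_N\le Cc$ and*

$$C^{-1}\left(P+\frac{L}{\log(2L)}\right)\le N\le C(P+L).$$

*The lower bound holds for every admissible strategy. If $d\ge2\nu$, in particular for the Wiener model, then $N\asymp P$ and no admissible strategy saves more than a constant factor.*

*Proof.* The gain increases with $\sigma$, so (5) and Lemma 2 remain true. With (8), this gives the error bound and the lower bound $P/C$.

By (9), the posterior expectation of $\sigma 1_{\{\sigma>2\sigma_0\}}$ is at most $C2^{-n}$. So (6) holds with the extra term $C2^{-n}u$. This term is always at most $Cu$, and it is at most $c/2$ when $n\ge CL$. The proof of Lemma 3 applies to those iterations, and Lemma 5 gives the upper bound.

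After any $n$ observations, (3) provides a point with $u_n\ge n^{-\nu/d}/C$. Given $\sigma\ge\sigma_0n^{\nu/d}$, the expected gain there is at least $1/C$. By (9), $E_n\ge n^{-Cn}/C$. Stopping thus requires $n\ge L/(C\log(2L))$.

Finally, $\rho\le CL^{-1/(2\nu)}$ on $X$. Hence $P\ge L^{d/(2\nu)}/C$, which is at least $L/C$ when $d\ge2\nu$. □

## 4. Conclusion

For a regular objective, the cost of the one-step algorithm is of the order of the covering number $P(c)$. This number accounts both for the polynomial cost of the Wiener model at a smooth peak and for the much faster convergence of smoother models. It also bounds from below the cost of every look-ahead rule. On these functions, a better order of magnitude must come from a different model or a different stopping criterion.

The constants are not explicit, and they can be large when $\sigma$ is small compared with $\|f\|$. A useful gain from look-ahead at moderate accuracy is therefore not excluded. We assumed exact observations, exact maximization of the gain and $f\in\mathcal H$; the last assumption excludes the sample paths of the model. We do not know whether the factor $L$ in Theorem 1 is needed for functions that are not regular.

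## Appendix

### A. Proofs of Lemma 5 and Theorem 2

Three further lemmas are needed. The first is a determinant estimate in the spirit of [4, 12]. It allows a different length scale at each point.

**LEMMA 6.** *For $1\le i\le k$, let $y_i$ lie in a dyadic cube $Q_i\subset X$ of side $b_i$. Let $\mathcal T$ be the set of these cubes and all their dyadic ancestors in $X$. There is $C_0>1$, depending only on $d$ and $\nu$, such that*

$$\prod_{i=1}^k\frac{u(y_i\mid y_1,\dots,y_{i-1})}{b_i^\nu}\le C_0^{\,k+|\mathcal T|}.$$

*Proof.* Fix an integer $m\ge\nu$. In each cube take the uniform grid of $(m+1)^d$ nodes $z$, with tensor Lagrange polynomials $l_z$. If $y$ lies in a cube of side $b$, the measure $\delta_y-\sum_zl_z(y)\delta_z$ has bounded mass and annihilates polynomials of degree at most $m$. Its Fourier transform is at most $C\min(1,|b\xi|^{m+1})$. Its squared dual norm is thus at most

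$$C\int\min(1,|b\xi|^{2m+2})\,|\xi|^{-2\nu-d}d\xi\le Cb^{2\nu}. \tag{10}$$

Form a list of vectors. First take $b_Q^{-\nu}\delta_z$ for each $Q\in\mathcal T$, of side $b_Q$, and each node $z$ of $Q$, with parents before children. Then take the $k$ vectors $b_i^{-\nu}\delta_{y_i}$.

By (10), each vector is a combination of at most $(m+1)^d$ earlier ones with bounded coefficients, plus a remainder of bounded norm. For a node we use the nodes of the parent cube, and for $y_i$ those of $Q_i$. The vectors belonging to the cube $X$ are themselves bounded.

Let $G$ be the Gram matrix of the list. Append to each vector its own new orthonormal coordinate, so that the Gram matrix becomes $I+G$. Each enlarged vector is at bounded distance from the span of its predecessors. Hence $\det(I+G)\le C^{k+|\mathcal T|}$.

Let $G'$ be the block of the last $k$ vectors. Schur complements of $I+G$ dominate the identity, so

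$$\det G'\le\det(I+G')\le\det(I+G).$$

The product in the statement is $\sqrt{\det G'}$. □

Let $\mathcal D$ be the set of dyadic lengths $h\le1$ with $h^\nu\ge c$. For $h\in\mathcal D$ put

$$r(h)=\lambda(h^\nu)^{1/\nu},\qquad X_h=\{g\le h^\nu\}.$$

Let $n_h(Z)$ be the least number of balls of radius $r(h)$ that cover $Z$. Note that $|\mathcal D|\le CL$ and $r(1)=L^{-1/(2\nu)}$. By (4), $\sqrt2\,r(h)\le r(2h)\le2r(h)$.

**LEMMA 7.** *If $Z$ is the set of points of an $\varepsilon$-informative sequence, then*

$$|Z|\le CL^{d/(2\nu)}+C\sum_{h\in\mathcal D}n_h(Z\cap X_h).$$

*Proof.* Choose a constant $\varepsilon'>0$ with $\varepsilon'\rho\le1$ and $\varepsilon/\varepsilon'^\nu\ge C_0^2$. Assign to $y\in Z$ a dyadic cube containing it, with side in $(\varepsilon'\rho(y)/2,\varepsilon'\rho(y)]$. Lemma 6 gives $|Z|\le|\mathcal T|$.

A cube of $\mathcal T$ of side $b$ contains some $y\in Z$ with $\rho(y)<2b/\varepsilon'$. The cubes with $2b/\varepsilon'>r(1)$ number at most $CL^{d/(2\nu)}$.

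For any other side $b$ that occurs, take the smallest $h\in\mathcal D$ with $r(h)\ge2b/\varepsilon'$. Then $y\in X_h$. Moreover $r(h)\le4b/\varepsilon'$: this follows from minimality, or from $\rho\ge c^{1/\nu}$ if $h=\min\mathcal D$. So at most $Cn_h(Z\cap X_h)$ cubes have side $b$, and each $h$ corresponds to at most two sides. □

The next lemma sums over scales without losing a logarithm. It rests on the fact that a long connected set forces the points of a net to separate.

**LEMMA 8.** *Let $S$ be an $A$-net and $K\ge1$. Then*

$$L^{d/(2\nu)}\le C|S|,\qquad n_h(X_h)\le C|S|\quad(h\in\mathcal D). \tag{11}$$

*Let $W_h$ be the union of the connected subsets of $\{g\le Kh^\nu\}$ of diameter at least $Mr(h)$. For a suitable constant $M$,*

$$\sum_{h\in\mathcal D}n_h(W_h)\le C|S|. \tag{12}$$

*Proof.* By (4), every point of $\{g\le Kh^\nu\}$ is within $A_1r(h)$ of $S$, where $A_1=A(K+1)^{1/\nu}$. Similarly every point of $X$ is within $Cr(1)$ of $S$. This proves (11).

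For an integer $j$, let $m_j$ be the number of half-open dyadic cubes of $R^d$ of side $2^{-j}$ that meet $S$. Call these cubes occupied. The sequence $m_j$ is nondecreasing and at most $|S|$. Fix an integer $k$ with $2^{k-2}>3^d$, and put $M=2^{k+2}A_1$.

Given $h$, choose $b=2^{-j}$ with $b/2<A_1r(h)\le b$. Let $x\in W_h$. Its connected set contains points at distances $0,4b,8b,\dots,(2^k-4)b$ from $x$. Each of them is within $b$ of $S$. We obtain $2^{k-2}$ points of $S$, in distinct cubes of side $b$, all within $2^kb$ of $x$.

Two of these points lie in the same dyadic cube of side $2^kb$. The number of such cubes containing at least two occupied cubes of side $b$ is at most $m_j-m_{j-k}$. Therefore

$$n_h(W_h)\le C(m_j-m_{j-k}).$$

Each $j$ arises from at most two values of $h$, so the sum telescopes to (12). □

*Proof of Lemma 5.* The first assertion follows from Lemma 7 and (11).

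Suppose now that $f$ is regular. Since $p<\nu$, dyadic subcubes of sharp cubes are sharp. Among the cubes with side in $\mathcal D$, let $\mathcal U$ be those that are not sharp and $\mathcal V$ the maximal sharp ones. For a cube $Q$ of side $h_Q$, put $\ell_Q=\log(eh_Q^\nu/c)$, so that $\ell_Q^{1/(2\nu)}=h_Q/r(h_Q)$.

Call $h\in\mathcal D$ *terminal* if $h/r(h)<KM$. There are at most $C$ terminal lengths.

*Step 1.* We show that

$$|\mathcal U|+\sum_{Q\in\mathcal V}\log(2\ell_Q)\le C|S|. \tag{13}$$

A cube $Q\in\mathcal U$ of side $h$ is flat. It also meets $X_h$, since otherwise it would be sharp. By (11), the cubes of $\mathcal U$ with terminal side number at most $C|S|$.

If $h$ is not terminal, flatness gives a connected subset of $W_h$ which meets $Q$ and has diameter at least $h/K$. Covering its part within distance $h$ of $Q$ takes at least $h/(4Kr(h))$ balls of radius $r(h)$. Each such ball serves a bounded number of cubes of side $h$. By (12),

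$$\sum_{Q\in\mathcal U}\ell_Q^{1/(2\nu)}\le C|S|.$$

Every cube of $\mathcal V$ other than $X$ has its parent in $\mathcal U$, and $\log(2\ell)\le C\ell^{1/(2\nu)}$ for $\ell\ge1$. If $X\in\mathcal V$, use (11). This proves (13).

*Step 2.* For $y\in Q\in\mathcal V$, define the depth

$$\tau_Q(y)=\log\frac{h_Q^\nu}{g(y)+c}\le\ell_Q.$$

Call $y$ *deep* if $\tau_Q(y)\ge\Lambda\log(2\ell_Q)$ for some such $Q$. The constant $\Lambda$ is fixed in Step 3. Let $Z$ be the set of points of the sequence that are not deep. We apply Lemma 7 to $Z$.

By Lemma 8, the terminal lengths and the sets $W_h$ contribute at most $C|S|$. Let $h$ be nonterminal and $y\in(Z\cap X_h)\setminus W_h$. A dyadic cube of side $h$ containing $y$ cannot be flat. So it is sharp, and it lies in some $Q\in\mathcal V$. As $y$ is not deep,

$$h\le h_Q,\qquad\log\frac{h_Q^\nu}{2h^\nu}\le\tau_Q(y)<\Lambda\log(2\ell_Q).$$

Thus each $Q$ arises for at most $C\log(2\ell_Q)$ lengths $h$.

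For each of these lengths, sharpness covers $Q\cap X_h$ by at most $K$ connected subsets of $\{g\le Kh^\nu\}$. Those containing a point outside $W_h$ have diameter less than $Mr(h)$. The pair $(Q,h)$ therefore contributes at most $C$. By (13), $|Z|\le C|S|$.

*Step 3.* Attach to each deep point one cube $Q$ in which it is deep. Define $\eta>0$ by $\nu/p=1+3\eta$. Divide the deep points into groups

$$t\le\tau_Q(y)<(1+\eta)t,\qquad t=\Lambda(\log2)(1+\eta)^i,\quad i=0,1,\dots$$

Fix a group, with $k_t$ points. Those attached to $Q$ satisfy $g\le e^{-t}h_Q^\nu$. They lie in at most $K$ sets of diameter at most $Kh_Qe^{-t/p}$.

Assign to each of them a dyadic subcube of $Q$ containing it, of side $b\in(h_Qe^{-t/p}/2,\ h_Qe^{-t/p}]$. Since $\rho(y)^\nu\ge h_Q^\nu e^{-(1+\eta)t}/\sqrt{\ell_Q}$,

$$\frac{\varepsilon\rho(y)^\nu}{b^\nu}\ge\frac{\varepsilon e^{2\eta t}}{\sqrt{\ell_Q}}\ge C_0e^{\eta t}.$$

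The last inequality holds for a large constant $\Lambda$, because $\log\ell_Q\le(1+\eta)t/\Lambda$ and $t\ge\Lambda\log2$. Lemma 6 now gives $k_t\eta t\le|\mathcal T|\log C_0$.

Inside each $Q$, the tree $\mathcal T$ has at most $Ct$ levels and at most $C$ cubes at each level. The proper ancestors of $Q$ belong to $\mathcal U$. Only cubes with $\ell_Q\ge t$ occur. Hence

$$k_t\le\frac{C|\mathcal U|}{t}+C\,\#\{Q\in\mathcal V:\ell_Q\ge t\}.$$

Summing over the geometric sequence of values of $t$ and using (13) gives $\sum_tk_t\le C|S|$. □

*Proof of Theorem 2.* If $S$ certifies $f$, then $f(x)+\delta u(x\mid S)\le f^*+c$ for every $x$. By (3), every point of $X_h$ is within $Ch$ of $S$. So

$$n_h(X_h)\le C|S|(h/r(h))^d\le C|S|L^{d/(2\nu)}.$$

Now apply Lemmas 3 and 7. □

### B. Proof of Lemma 4

We use the Sobolev embedding of $\mathcal H$ in the Hölder space $C^\nu$, valid for noninteger $\nu$. Observe first that every cube is flat, with a larger $K$, if

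$$g(y)\le K\big(g(x)+|x-y|^\nu\big)\qquad(x,y\in X). \tag{14}$$

The cube itself serves as the connected set. Observe also that, for any $h_0>0$, all cubes of side at least $h_0$ are flat when $K$ is large.

*(a)* The Hölder condition gives (14).

*(b)* Let $\nu>1$ and $p=\lfloor\nu\rfloor$. For $Q=[x_0,x_0+h]$, put $G(s)=h^{-\nu}g(x_0+hs)$ on $[0,1]$. The oscillation of $G^{(p)}$ is at most $C$.

If $\min|G^{(k)}|\le1$ for every $k=1,\dots,p$, successive integration gives $|G'|\le C$. Then $Q$ is flat.

Otherwise $|G^{(k)}|>1$ on $[0,1]$ for some $k\le p$. By Rolle's theorem, $\{G\le t\}$ consists of at most $k+1$ intervals. On one of length $l$, the $k$-th difference with step $l/k$ gives $(l/k)^k\le2^kt$. So $Q$ is sharp.

*(c)* Let $\nu<2$. The computation (10), applied to a second difference, gives

$$g(y)+g(2x-y)-2g(x)\le C|x-y|^\nu\qquad\text{if }2x-y\in X.$$

If $2x-y\notin X$, then either $|x-y|$ is bounded below, or $x$ is close to the boundary, where $g$ is bounded below. In all cases (14) holds.

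Let $2<\nu<3$. Take $h$ so small that $\{g\le h^\nu\}$ is at distance more than $h$ from the boundary. Let $\kappa$ be the minimum over $Q$ of the smallest eigenvalue of the Hessian of $g$.

If $\kappa\le h^{\nu-2}$, the smallest eigenvalue is at most $Ch^{\nu-2}$ throughout $Q$. From $x\in Q$ with $g(x)\le h^\nu$, follow the corresponding eigenvector for Euclidean length $h$, oriented so that the initial derivative is nonpositive. Along this segment $g\le Ch^\nu$, so $Q$ is flat.

If $\kappa>h^{\nu-2}$, the set $Q\cap\{g\le th^\nu\}$ is convex. For two of its points $y,y'$, nonnegativity of $g$ at their midpoint gives $\kappa|y-y'|^2/8\le th^\nu$. So $Q$ is sharp with $p=2$.

*(d)* We use the following standard facts on globally subanalytic sets and functions [5]. Such sets have finitely many connected components. A positive function of a small variable $s>0$ is asymptotic to a multiple of a power of $s$. A point can be selected from each member of a one-parameter family of nonempty sets, continuously for small $s>0$.

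The local minimum values of $g$ form a countable subanalytic set, hence a finite one. So for small $t$, every component of $\{g\le t\}$ contains exactly one component of $X^*$, and distinct components stay a fixed distance apart. For small $h$, the set $Q\cap\{g\le h^\nu\}$, if nonempty, is therefore attached to a single component $Z$ of $X^*$.

If $Z$ is not a point, then $Q$ is flat. If $Z=\{z\}$, then for some $q>0$ and all small $s$,

$$\min\{g(x):x\in X,\ |x-z|=s\}\asymp s^q,$$

and the minimum is attained along a continuous curve leaving $z$.

If $q\ge\nu$, join the part $s\le h$ of this curve to the component of $\{g\le h^\nu\}$. This shows that $Q$ is flat.

If $q<\nu$, the component of $\{g\le th^\nu\}$ containing $z$ has diameter at most $C(th^\nu)^{1/q}\le Cht^{1/q}$. So $Q$ is sharp, with $p$ the largest of the finitely many exponents $q<\nu$.

*(e)* If $q\ge\nu$, then (14) holds. If $q<\nu$, then $\{g\le t\}$ is covered by the balls of radius $Ct^{1/q}$ about $X^*$, intersected with $X$, and $g\le Ct$ on these. So $X$ and all its dyadic subcubes are sharp with $p=q$. □

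### C. Proofs of Theorem 3 and Observation 1

*Proof of Theorem 3.* In both parts $f$ is regular. By Theorem 1 and (8), it is enough to estimate the size of $a$-nets, for any convenient constants $a$.

*(i)* Here (14) holds. Since $\rho^\nu\le g+c$, there is a small constant $a$ such that

$$|x-y|\le a\rho(x)\quad\Longrightarrow\quad\rho(y)\asymp\rho(x).$$

The region served by one point of an $a$-net thus contributes at most $C$ to $\int\rho^{-d}$. So $\int\rho^{-d}\le CP$.

Conversely, take a maximal family of disjoint balls with centres $z\in X$ and radii $a\rho(z)/2$. Each contributes at least $1/C$ to the integral, and the centres form a $C$-net. Hence $P\asymp\int\rho^{-d}$, which is the assertion.

*(ii)* Divide $X$ into shells at distance about $b_i=2^{-i}$ from $X^*$, for $b_i^q\ge c$. Add the remaining inner region to the last shell. On shell $i$,

$$\rho\asymp\rho_i=b_i^{q/\nu}\ell_i^{-1/(2\nu)},\qquad\ell_i=\log(eb_i^q/c).$$

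The set $X^*$, together with grids of mesh $\rho_i$ in the shells where $\rho_i\le b_i$, is a $C$-net. Therefore

$$P\le C+C\sum_ib_i^{d(1-q/\nu)}\ell_i^{d/(2\nu)}.$$

This gives the three upper bounds. For the lower bounds we may take $c$ small.

- If $q>\nu$, a ball of radius $c^{1/q}$ about a maximizer has $\rho\asymp c^{1/\nu}$, and we compare volumes.
- If $q<\nu$, we use (11).
- If $q=\nu$, all but a bounded number of shells have volume $\asymp b_i^d$ and $\rho_i/b_i$ as small as we wish. Each needs at least $\ell_i^{d/(2\nu)}/C$ net points at distance $\asymp b_i$ from $X^*$. A net point is counted a bounded number of times, and the sum is of order $L^{1+d/(2\nu)}$.

The error bounds follow because $\Delta_n\le Cc$ whenever $n\ge N(c)$. □

*Proof of Observation 1.* Put $b=(\min_Qg)^{1/\nu}L^{-1/(2\nu)}$. For small $c$ we have $\rho\asymp b$ on $Q$, and $b$ is much smaller than the side of $Q$. By Lemma 2, at least $\operatorname{vol}(Q)/(Cb^d)$ observations lie in $Q$.

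By Theorem 1, $\Delta_n\to0$. So after a number of iterations independent of $c$, we have $D\ge\min_Qg/2$ on $Q$. From then on, (6) shows that every point chosen in $Q$ before stopping has $u_n(x_{n+1})\ge b^\nu/C$.

Apply Lemma 6 to these points, with subcubes of $Q$ whose side is a small constant multiple of $b$. As in Lemma 7, the number of points is at most $|\mathcal T|$. For small $c$ this is at most $C\operatorname{vol}(Q)/b^d$. □
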